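\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\md}{\mathrm d}
\newcommand{\ts}{\theta^{\star}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\title{A Coupling Perspective on Slow-Fast\\ Maximum Marginal Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the uniform-in-time error bound of Akyildiz, Ottobre and Souttar for maximum marginal likelihood estimation by a slow-fast Langevin system. The original argument rests on a uniform-in-time averaging theorem, and hence on Poisson equations and on derivative estimates for two semigroups. We compare the system directly with two auxiliary processes, each driven by only one of its two Brownian motions. The proof then consists of two applications of It\^o's formula and one covariance estimate. It needs only a strongly convex potential with Lipschitz gradient, and it bounds the mean-square error, rather than the weak error, with explicit constants. We also correct one coefficient in the original statement and show that the correction is necessary.
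\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting a latent variable model by maximum marginal likelihood estimation (MMLE) means maximising an integral that is rarely available in closed form. Methods descending from the Expectation-Maximisation algorithm \cite{dempster} deal with this by interleaving parameter updates with inference on the latent variables. Several recent ones use Langevin dynamics for the inference, through an inner Markov chain \cite{soul} or through a cloud of particles \cite{kuntz,ipla}.

Akyildiz, Ottobre and Souttar \cite{aos} study a scheme with a single latent diffusion, which runs $1/\epsilon$ times faster than the parameter. Their main theorem, \cite[Theorem 1]{aos}, bounds the weak error between the parameter process and the maximiser, uniformly in time and in the inverse temperature. Its proof passes through the averaged dynamics obtained as $\epsilon\to0$. To apply the averaging theorem of \cite{crisan}, which is proved through a parameter-dependent Poisson equation, they establish exponential decay of the first and second derivatives of both the frozen and the averaged semigroups. This accounts for most of the work and for most of the assumptions.

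The averaged dynamics, however, does not appear in the statement of the theorem. The purpose of this paper is to show that it can be left out of the proof as well.

\medskip
\noindent\textbf{Contributions.} We prove a mean-square bound, Theorem~\ref{thm:main}, from which the weak error bound follows at once. The proof takes about a page and uses no averaging result, Poisson equation or semigroup derivative estimate. Of the assumptions in \cite{aos} we keep two: the potential has a Lipschitz gradient and is $\mu$-strongly convex. For $\mu\ge1/2$ our bound implies \cite[Theorem 1]{aos} exactly as printed. For $\mu<1/2$ the printed inequality is false, because a factor $1/(2\mu)$ is lost in an integration. We prove the inequality with this factor restored for every $\mu>0$, and show that the resulting coefficient is optimal.

Section~\ref{sec:background} recalls the problem and the bound of \cite{aos}, and Section~\ref{sec:approach} introduces the two auxiliary processes. Section~\ref{sec:main} states our results and compares them with earlier work. The assumptions and the proof of Theorem~\ref{thm:main} are in Section~\ref{sec:proofs}. Two routine arguments are left to Appendix~\ref{app:proofs}.

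\section{Background}\label{sec:background}
\subsection{Problem definition}
Consider a model $p_\theta(x,y)$ with parameter $\theta\in\R^{d_\theta}$, latent variable $x\in\R^{d_x}$ and fixed data $y$. Write $z=(\theta,x)$ and $U(z)=-\log p_\theta(x,y)$. We wish to find
\begin{equation}\label{eq:mmle}
\ts\in\operatorname*{arg\,max}_{\theta\in\R^{d_\theta}}p_\theta(y),
\qquad p_\theta(y)=\int e^{-U(\theta,x)}\,\md x .
\end{equation}
The posterior and the parameter gradient at $\ts$ are denoted by
\[
\pi(\md x)=\frac{e^{-U(\ts,x)}}{p_{\ts}(y)}\,\md x,
\qquad g(x)=\nabla_\theta U(\ts,x).
\]

\subsection{The slow-fast Langevin system}
Let $W^0$ and $W^1$ be independent standard Brownian motions in $\R^{d_\theta}$ and $\R^{d_x}$. The process $Z_t=(\theta_t,X_t)$ of \cite{aos} starts from a deterministic point $Z_0=(\theta_0,X_0)$ and solves
\begin{align}
\md\theta_t&=-\nabla_\theta U(Z_t)\,\md t+\sqrt{2/\beta}\,\md W^0_t,\label{eq:slow}\\
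\md X_t&=-\epsilon^{-1}\nabla_x U(Z_t)\,\md t+\sqrt{2/\epsilon}\,\md W^1_t.\label{eq:fast}
\end{align}
In \cite{aos} the parameter $\epsilon$ is small. Here we allow any $\epsilon\in(0,1]$ and any $\beta\in(0,\infty]$, where $\beta=\infty$ means that \eqref{eq:slow} carries no noise.

Under four assumptions, discussed in Section~\ref{sec:assumptions}, \cite[Theorem 1]{aos} asserts that every $f\in\mathcal C_b^2(\R^{d_\theta})$, with Lipschitz constant $C_f$, satisfies
\begin{equation}\label{eq:aos}
\begin{split}
|\E f(\theta_t)-f(\ts)|^2\le{}&\epsilon\, C_0\,(1+|X_0|^2+|\theta_0|^2)\big(\|\nabla f\|_\infty^2+\|\nabla^2f\|_\infty^2\big)\\
&+C_f^2\Big(e^{-2\mu t}|\theta_0-\ts|^2+\frac{2d_\theta}{\beta}(1-e^{-2\mu t})\Big).
\end{split}
\end{equation}
Here $\mu$ is the strong convexity constant of $U$, and $C_0$ does not depend on $t,\epsilon,\beta,\theta_0$ or $X_0$.

\section{Coupling approach to MMLE}\label{sec:approach}
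We compare $Z_t$ with two other processes. The first is $Z^\star_t=(\ts,Y_t)$, in which the parameter is held at the maximiser and the latent variable is stationary:
\begin{equation}\label{eq:Y}
\md Y_t=-\epsilon^{-1}\nabla_xU(\ts,Y_t)\,\md t+\sqrt{2/\epsilon}\,\md W^1_t,
\qquad Y_0\sim\pi\ \text{independent of }(W^0,W^1).
\end{equation}
The second is $\hat Z_t=(\hat\theta_t,\hat X_t)$, obtained from \eqref{eq:slow}--\eqref{eq:fast} by deleting the fast noise:
\begin{equation}\label{eq:hat}
\md\hat\theta_t=-\nabla_\theta U(\hat Z_t)\,\md t+\sqrt{2/\beta}\,\md W^0_t,
\qquad \md\hat X_t=-\epsilon^{-1}\nabla_xU(\hat Z_t)\,\md t,
\qquad \hat Z_0=Z_0 .
\end{equation}
Since $Y$ is a function of $(Y_0,W^1)$ and $\hat Z$ is a function of $W^0$, these two processes are independent. Distances are measured in the norm
\[
|z|_\epsilon^2=|\theta|^2+\epsilon|x|^2\le|z|^2,
\]
whose weight cancels the factor $\epsilon^{-1}$ in the fast drift.

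In this norm, convexity pulls $Z_t$ towards $Z_t^\star$. Apart from the slow noise, the only error term is the covariance between $\theta_t$ and $g(Y_t)$. It is of order $\epsilon$ because $Y$ forgets its past within a time of order $\epsilon$. The role of $\hat Z$ is to make this estimate uniform in $\beta$: subtracting $\hat\theta_t$ from $\theta_t$ cancels the slow noise and, by independence, leaves the covariance unchanged.

\section{Main results}\label{sec:main}
We first state the error bound and explain how it relates to \eqref{eq:aos}. We then record its consequence for the discretised system.

\begin{thm}\label{thm:main}
Let $\nabla U$ be $L$-Lipschitz and let $U$ be $\mu$-strongly convex (Assumptions~\ref{ass:lip} and~\ref{ass:convex} in Section~\ref{sec:assumptions}). Then, for all $\epsilon\in(0,1]$, $\beta\in(0,\infty]$ and $t\ge0$,
\begin{equation}\label{eq:strong}
\E|\theta_t-\ts|^2\le\epsilon C+e^{-2\mu t}|\theta_0-\ts|^2+\frac{d_\theta}{\mu\beta}(1-e^{-2\mu t}),
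\end{equation}
where $C=\int|X_0-x|^2\,\pi(\md x)+3L^2d_x/\mu^3$. In particular, every Lipschitz function $f:\R^{d_\theta}\to\R$ satisfies
\begin{equation}\label{eq:weak}
|\E f(\theta_t)-f(\ts)|^2\le\epsilon\,C\,C_f^2+C_f^2\Big(e^{-2\mu t}|\theta_0-\ts|^2+\frac{d_\theta}{\mu\beta}(1-e^{-2\mu t})\Big).
\end{equation}
\end{thm}

For $f\in\mathcal C_b^2$ we have $C_f=\|\nabla f\|_\infty$. Moreover,
\[
C\le C_0(1+|X_0|^2)\qquad\text{with}\qquad C_0=2+2\int|x|^2\,\pi(\md x)+\frac{3L^2d_x}{\mu^3},
\]
and $C_0$ depends on the model alone. Hence \eqref{eq:weak} yields \eqref{eq:aos} with $d_\theta/(\mu\beta)$ in place of $2d_\theta/\beta$.

\begin{note}\label{note:constant}
Two comments on this comparison.
\begin{itemize}
\item If $\mu\ge1/2$, then $d_\theta/(\mu\beta)\le2d_\theta/\beta$ and \eqref{eq:aos} follows as printed. For each $\mu<1/2$, Example~\ref{ex:beta} below is a counterexample to \eqref{eq:aos}. The discrepancy originates in \cite[Appendix B.6]{aos}, where $\int_0^te^{2\mu\tau}\md\tau$ is evaluated as $e^{2\mu t}-1$. Once the factor $1/(2\mu)$ is restored, that calculation also gives $d_\theta/(\mu\beta)$.
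\item On the way to \eqref{eq:aos}, the authors of \cite{aos} prove a weak error bound of order $\epsilon$ between $\theta_t$ and the averaged process \cite[Proposition 2]{aos}. That intermediate result is of independent interest. We neither use it nor reprove it.
\end{itemize}
\end{note}

In \cite[Theorem 2]{aos}, a discretisation error is added to \eqref{eq:aos} to cover the Slow-Fast Langevin Algorithm, that is, the Euler--Maruyama scheme $Z^\delta_k=(\theta_k^\delta,X_k^\delta)$ for \eqref{eq:slow}--\eqref{eq:fast} with step size $\delta$. For completeness we include this step, which plays no part in the proof of Theorem~\ref{thm:main}. We start the scheme at $Z_0$ and drive it by the increments of $W^0$ and $W^1$.

\begin{prop}\label{prop:euler}
In the setting of Theorem~\ref{thm:main}, let $0<\delta\le\epsilon/L$, $t=k\delta$ and $V_0=U(Z_0)-\min U$. For bounded Lipschitz $f$, the bound \eqref{eq:weak} holds with $\theta_k^\delta$ in place of $\theta_t$ after adding
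\[
G\,\|f\|_\infty C_f\,\delta^{1/2}\big(1+V_0^{1/2}e^{-\mu t/4}\big)
\]
to its right-hand side, where $G$ depends only on $L,\mu,d_\theta,d_x,\epsilon$ and $\beta$.
\end{prop}

\subsection{Relation to literature}\label{sec:literature}
The other routes to bounds like \eqref{eq:aos} that we know of all pass through an averaging principle. The method of \cite{aos,crisan} is applied to persistent contrastive divergence in \cite{oliva}. Schuh and Souttar \cite{schuh} obtain uniform-in-time averaging, weak or strong, by a short telescoping argument. Its inputs are a finite-time averaging estimate, contractivity of the averaged process and uniform moment bounds, each of which has to be proved separately. Xie and Zhang \cite{xie} treat much more general systems through regularity theory for Poisson and Kolmogorov equations. Kassing and Miwa \cite{kassing} use a Poisson equation to obtain strong estimates when $\epsilon$ decreases with time. These works compare the slow variable with the whole averaged evolution and are not confined to convex gradient systems. Our argument is shorter because it uses joint convexity and compares $\theta_t$ only with $\ts$. We have not found it in the literature, but its ingredients have the following precedents.

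\subsubsection{Relation to interacting particle algorithms}
Contraction of the parameter and the latent variables together, under joint strong convexity, underlies the analyses of the interacting particle Langevin algorithm \cite{ipla} and of particle gradient descent \cite{caprio}; see also \cite{zhang}. The norm $|\cdot|_\epsilon$ is the counterpart of the rescaling of $N$ particles by $N^{-1/2}$ in \cite{ipla}. Step 1 of our proof is the counterpart of the contraction of the mean-field flow towards $(\ts,\pi)$ in \cite[Section 2.3]{caprio}. In those works the fluctuation of the parameter gradient is absent, or is small because it is averaged over many particles. Here it is of order one, and Steps 2 and 3 show that its effect is nevertheless of order $\epsilon$.

\subsubsection{Relation to stochastic approximation}
Using mixing to bound the correlation between a slowly moving iterate and the current noise is a standard idea in stochastic approximation with Markovian noise; see \cite{srikant} and \cite[Section 2.3.2]{chen}. Step 3 is a continuous-time version of it. We apply it to $Y$, which is stationary and receives no feedback from $\theta_t$, so we never need to know how the posterior varies with the parameter.

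\section{Statement of assumptions and proofs}\label{sec:proofs}
\subsection{Assumptions}\label{sec:assumptions}
Throughout, $U$ is continuously differentiable and $|\cdot|$ denotes the Euclidean norm.

\begin{assumption}\label{ass:lip}
(Lipschitz gradient). For some $L>0$ and all $z,z'$,
\[
|\nabla U(z)-\nabla U(z')|\le L|z-z'|.
\]
\end{assumption}

\begin{assumption}\label{ass:convex}
(Joint strong convexity). For some $\mu>0$ and all $z,z'$,
\[
\langle z-z',\nabla U(z)-\nabla U(z')\rangle\ge\mu|z-z'|^2.
\]
\end{assumption}

Assumption~\ref{ass:lip} is the first condition of \cite[Assumption 1]{aos}, up to a factor $\sqrt2$ in $L$, and Assumption~\ref{ass:convex} is \cite[Assumption 2]{aos}. We do not need the remaining hypotheses of \cite{aos}. These are bounded third derivatives, a bound on $\nabla_xU$ that is uniform in $\theta$, and \cite[Assumptions 3 and 4]{aos}, which require the convexity in each variable to dominate the mixed derivatives.

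The next two examples show that the dependence of \eqref{eq:strong} on $\beta$ and on $\epsilon$ is the right one.

\begin{example}\label{ex:beta}
Let $U(z)=\frac\mu2|z|^2$. It satisfies all four assumptions of \cite{aos}, with $D=0$, $\kappa=2\mu$ and $\zeta_0=\mu$ in their notation. Take $\theta_0=\ts=0$, $\beta<\infty$ and $t>0$. For every $\epsilon$, the variable $\theta_t$ has the law of $\sigma\eta$, where $\eta$ is standard normal in $\R^{d_\theta}$ and $\sigma^2=(1-e^{-2\mu t})/(\mu\beta)$.

Suppose that \eqref{eq:aos} holds with $a\,d_\theta/\beta$ in place of $2d_\theta/\beta$. Apply it to the $1$-Lipschitz functions $f_n(\theta)=n\tanh\big(n^{-1}\sqrt{|\theta|^2+n^{-2}}\big)\in\mathcal C_b^2$, which converge to $|\theta|$ and are dominated by $1+|\theta|$. Letting $\epsilon\to0$ and then $n\to\infty$ gives $(\E|\eta|)^2\le a\mu d_\theta$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}|\eta|\le1$, that is, $(\E|\eta|)^2\ge d_\theta-1$. Thus the bound can hold in all dimensions only if $a\ge1/\mu$. In particular, \eqref{eq:aos} fails when $\mu<1/2$ and $d_\theta>1/(1-2\mu)$.
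\end{example}

\begin{example}\label{ex:eps}
Let $d_\theta=d_x=1$, $\beta=\infty$ and $U(\theta,x)=\frac12\theta^2+\frac12(x-\theta)^2$, so that $\ts=0$. This potential satisfies our assumptions but not those of \cite{aos}, since $\nabla_xU$ is unbounded in $\theta$. The stationary second moments of the linear system \eqref{eq:slow}--\eqref{eq:fast} solve
\[
\E[\theta X]=2\,\E[\theta^2],\qquad \E[X^2]=1+\E[\theta X],\qquad \epsilon\,\E[X^2-2\theta X]=\E[\theta X-\theta^2].
\]
Hence $\E|\theta_t-\ts|^2\to\epsilon/(1+2\epsilon)$ as $t\to\infty$, and the order $\epsilon$ in \eqref{eq:strong} cannot be improved.
\end{example}

Besides It\^o's formula, we use two textbook facts. First, an SDE with Lipschitz coefficients and a square-integrable initial condition independent of the noise has a unique strong solution, which is continuous in $L^2$ \cite[Section 5.2]{ks}. Second, the Langevin diffusion of a strongly convex potential with Lipschitz gradient preserves the corresponding Gibbs measure (see, e.g., \cite{dm}), so $\pi$ is invariant for \eqref{eq:Y}. We also need two classical properties of $\pi$, whose short proofs are recalled in Appendix~\ref{app:lemma}.

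\begin{lem}\label{lem:pi}
Under Assumptions~\ref{ass:lip} and~\ref{ass:convex}, the maximum in \eqref{eq:mmle} is attained, and
\[
\int g\,\md\pi=0,\qquad \iint|x-x'|^2\,\pi(\md x)\,\pi(\md x')\le\frac{2d_x}{\mu}.
\]
\end{lem}

\subsection{Uniform in time mean-square estimate}
We write $h_a(t)=e^{-at}$ and $(\varphi*\psi)(t)=\int_0^t\varphi(t-s)\psi(s)\,\md s$. Convolution is commutative and associative, and $h_a*1\le1/a$ for $a>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: comparison with $Z^\star$.} Let $u(t)=\E|Z_t-Z^\star_t|_\epsilon^2$. The noise $W^1$ cancels in $X_t-Y_t$. Applying It\^o's formula, and adding and subtracting $g(Y_t)=\nabla_\theta U(Z_t^\star)$ in the drift of $\theta_t$, we obtain
\[
u'(t)=-2\,\E\langle Z_t-Z_t^\star,\nabla U(Z_t)-\nabla U(Z_t^\star)\rangle+\frac{2d_\theta}{\beta}+c(t),
\qquad c(t):=2\,\E\langle\ts-\theta_t,g(Y_t)\rangle .
\]
By Assumption~\ref{ass:convex} the first term is at most $-2\mu u(t)$. Therefore
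\begin{equation}\label{eq:step1}
\E|\theta_t-\ts|^2\le u(t)\le e^{-2\mu t}u(0)+\frac{d_\theta}{\mu\beta}(1-e^{-2\mu t})+(h_{2\mu}*c)(t),
\end{equation}
where $u(0)=|\theta_0-\ts|^2+\epsilon\int|X_0-x|^2\,\pi(\md x)$. It remains to show that $h_{2\mu}*c\le3\epsilon L^2d_x/\mu^3$.

\medskip
\emph{Step 2: comparison with $\hat Z$.} Let $v(t)=\E|Z_t-\hat Z_t|_\epsilon^2$ and $m(t)=\E|Z_t-\hat Z_t|^2\ge v(t)$. This time $W^0$ cancels, and It\^o's formula gives
\[
v'(t)=-2\,\E\langle Z_t-\hat Z_t,\nabla U(Z_t)-\nabla U(\hat Z_t)\rangle+2d_x\le-\mu v(t)-\mu m(t)+2d_x .
\]
As $v(0)=0$, it follows that $0\le v\le h_\mu*(2d_x-\mu m)$. Hence
\begin{equation}\label{eq:step2}
h_{2\mu}*m\le h_\mu*m\le\frac{2d_x}{\mu^2}.
\end{equation}

\emph{Step 3: the covariance.} By Lemma~\ref{lem:pi}, $g(Y_t)$ is centred. It is also independent of $\hat\theta_t$, so we may replace $\ts$ by $\hat\theta_t$ in the definition of $c(t)$. Now $\hat\theta_t-\theta_t=\int_0^tB_s\,\md s$ with $B_s=\nabla_\theta U(Z_s)-\nabla_\theta U(\hat Z_s)$, and so
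\begin{equation}\label{eq:c}
c(t)=\int_0^t2\,\E\langle B_s,g(Y_t)\rangle\,\md s .
\end{equation}
Fix $s\le t$. Let $(\tilde Y_r)_{r\ge s}$ solve the SDE in \eqref{eq:Y} with the same $W^1$, started at time $s$ from a fresh sample $\tilde Y_s\sim\pi$ independent of $(Y_0,W^0,W^1)$. Then $\tilde Y_t$ has law $\pi$ and is a function of $\tilde Y_s$ and of the increments of $W^1$ after time $s$. Thus $g(\tilde Y_t)$ is centred and independent of $B_s$. Moreover, the noise cancels in $Y_r-\tilde Y_r$, so Assumption~\ref{ass:convex} gives $\frac{\md}{\md r}|Y_r-\tilde Y_r|^2\le-\frac{2\mu}{\epsilon}|Y_r-\tilde Y_r|^2$. Using Assumption~\ref{ass:lip}, and then $2ab\le a^2+b^2$ and Lemma~\ref{lem:pi}, we find
\begin{align*}
2\,\E\langle B_s,g(Y_t)\rangle&=2\,\E\langle B_s,g(Y_t)-g(\tilde Y_t)\rangle\\
&\le2L^2e^{-\mu(t-s)/\epsilon}\,\E\big[|Z_s-\hat Z_s|\,|Y_s-\tilde Y_s|\big]
\le L^2e^{-\mu(t-s)/\epsilon}\Big(m(s)+\frac{2d_x}{\mu}\Big).
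\end{align*}
By \eqref{eq:c}, this gives $c\le L^2\,h_{\mu/\epsilon}*(m+2d_x/\mu)$. Commuting the convolutions and using \eqref{eq:step2},
\[
h_{2\mu}*c\le L^2\,h_{\mu/\epsilon}*h_{2\mu}*\Big(m+\frac{2d_x}{\mu}\Big)
\le L^2\,\frac{\epsilon}{\mu}\Big(\frac{2d_x}{\mu^2}+\frac{d_x}{\mu^2}\Big)=\frac{3\epsilon L^2d_x}{\mu^3}.
\]
Together with \eqref{eq:step1}, this proves \eqref{eq:strong}. Finally, \eqref{eq:weak} follows from Jensen's inequality, since $|\E f(\theta_t)-f(\ts)|^2\le C_f^2\,\E|\theta_t-\ts|^2$.
\end{proof}

\section{Conclusions}
We have proved the error bound of \cite{aos}, with one coefficient corrected, without an averaging principle. The bound holds in mean square, includes noiseless parameter updates, and needs only the Lipschitz and convexity conditions used for particle methods in \cite{ipla,caprio}. Every step of the proof uses convexity, so multimodal models would require further ideas.

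\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pi}}\label{app:lemma}
The assumptions give $U(z)\ge\frac\mu4|z|^2-M$ and $|\nabla U(z)|\le M(1+|z|)$ for some $M>0$. Hence $\theta\mapsto p_\theta(y)$ can be differentiated under the integral sign and vanishes at infinity. It therefore has a maximiser, and at any maximiser $\ts$ its gradient $-p_{\ts}(y)\int g\,\md\pi$ is zero.

Next, set $b(x)=\nabla_xU(\ts,x)$. Integration by parts gives $\int b\,\md\pi=0$ and $\int\langle x,b(x)\rangle\,\pi(\md x)=d_x$. By Assumption~\ref{ass:convex},
\[
\mu\iint|x-x'|^2\,\pi(\md x)\,\pi(\md x')\le\iint\langle x-x',b(x)-b(x')\rangle\,\pi(\md x)\,\pi(\md x')=2d_x ,
\]
which is the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:euler}}
We follow the usual analysis of the unadjusted Langevin algorithm \cite{dalalyan,dm}, in the norm $|\cdot|_\epsilon$. Put
\[
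A=\operatorname{diag}(I_{d_\theta},\epsilon^{-1}I_{d_x}),\qquad
N_t=\big(\sqrt{2/\beta}\,W_t^0,\sqrt{2/\epsilon}\,W^1_t\big),\qquad
q=\frac{d_\theta}{\beta}+\frac{d_x}{\epsilon},
\]
so that $\E|N_t|^2=2qt$. The scheme is $Z_k^\delta=\bar Z_{k\delta}$, where
\[
\bar Z_t=Z_k^\delta-(t-k\delta)AP_k+N_t-N_{k\delta},\qquad P_k=\nabla U(Z_k^\delta),\qquad k\delta\le t\le(k+1)\delta .
\]
Below, $K$ denotes a constant that depends only on $L,\mu,d_\theta,d_x,\epsilon,\beta$ and may change at each occurrence.

Let $V=U-\min U$. Assumptions~\ref{ass:lip} and~\ref{ass:convex} imply the standard inequalities $2\mu V\le|\nabla U|^2\le2LV$ and $V(z+z')\le V(z)+\langle\nabla U(z),z'\rangle+\frac L2|z'|^2$. Since $L\delta\le\epsilon\le1$, we have $L\delta|AP_k|^2\le\langle P_k,AP_k\rangle$ and $|P_k|^2\le\langle P_k,AP_k\rangle$. Therefore
\[
\E V(Z^\delta_{k+1})\le\E V(Z_k^\delta)-\frac\delta2\,\E\langle P_k,AP_k\rangle+L\delta q\le(1-\mu\delta)\,\E V(Z_k^\delta)+L\delta q .
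\]
As $\mu\delta\le1$, this gives $\E V(Z_k^\delta)\le V_0e^{-\mu k\delta}+Lq/\mu$. Thus, for $k\delta\le t\le(k+1)\delta$,
\[
\E|\bar Z_t-Z_k^\delta|^2\le\frac{2L\delta^2}{\epsilon^2}\,\E V(Z_k^\delta)+2\delta q\le K\delta\,(1+V_0e^{-\mu t}).
\]
Now let $w(t)=\E|\bar Z_t-Z_t|_\epsilon^2$. Both noises cancel in this difference. On the same interval, the two assumptions and Young's inequality give
\[
w'(t)=-2\,\E\langle\bar Z_t-Z_t,\nabla U(Z_k^\delta)-\nabla U(Z_t)\rangle\le-\mu w(t)+\frac{L^2}{\mu}\,\E|\bar Z_t-Z_k^\delta|^2 .
\]
Integrating from $w(0)=0$ up to $t=k\delta$, we obtain
\[
\E|\theta_k^\delta-\theta_t|^2\le w(t)\le K\delta\,(1+V_0\,te^{-\mu t})\le K\delta\,(1+V_0e^{-\mu t/2}).
\]
Finally, factorising the difference of squares shows that
\[
|\E f(\theta_k^\delta)-f(\ts)|^2-|\E f(\theta_t)-f(\ts)|^2\le4\|f\|_\infty C_f\big(\E|\theta_k^\delta-\theta_t|^2\big)^{1/2},
\]
and the claim follows from \eqref{eq:weak} with $G=4\sqrt K$. \qed

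\end{document}
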